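\documentclass[10pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\ci}{\perp\!\!\!\perp}

\begin{document}
\title[Samples per bin in Wasserstein conditional independence testing]{Samples per Bin in Wasserstein Conditional Independence Testing: the Full Phase Diagram for $1\le p\le 2$, in the Worst Case over the Dimension of $Z$}
\author{Claude}
\date{Autonomous unpublished manuscript}

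\begin{abstract}
Warren's test for $X\ci Y\mid Z$ assumes $W_p$-Lipschitz conditional distributions and bins $Z$. When $d_X+d_Y>2p$, it detects dependence of size $\eps$ with about $\eps^{-(d_X+d_Y)}$ samples per bin, whatever the dimension $d_Z$. For bounded $X$ and $Y$ of any dimensions and every $p\in[1,2]$, we find the smallest exponent that is valid for all $d_Z$. It is a discontinuous, piecewise rational function of $d_X$, $d_Y$ and $p$. For $d_X=d_Y=d$ it equals $2p$ if $d\le2p$, $2d^2/(d+p)$ if $2p<d\le3p$, and $2d-pd/(d-p)$ if $d\ge3p$. The lower bound applies to all tests and all $p\ge1$, and is approached as $d_Z\to\infty$. The matching test is not claimed to be computationally efficient.
\end{abstract}
\maketitle

Let $X\in[0,1]^{d_X}$, $Y\in[0,1]^{d_Y}$ and $Z\in\mathbb{R}^{d_Z}$ be random variables, and suppose that we must decide from i.i.d.\ data whether $X\ci Y\mid Z$. By a theorem of Shah and Peters \cite{SP}, this requires a regularity assumption. Warren \cite{War} proposed a mild one, namely that $z\mapsto\LL_{(X,Y)|Z=z}$ be Lipschitz for the Wasserstein distance $W_p$. His test cuts the support of $Z$ into bins of diameter comparable to $\eps$, and compares the joint law of $(X,Y)$ in each bin with the product of its marginals. For $d_X+d_Y>2p$, his guarantee \cite[Theorem 10 and Example 11]{War} asks for order $\eps^{-(d_X+d_Y)}$ observations in every bin. This number depends neither on $d_Z$ nor on the law of $Z$.

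We ask how far such a guarantee can be improved. There are two natural guesses. Estimating a Wasserstein distance in dimension $d_X+d_Y$ takes essentially Warren's sample size \cite{NR}, so his exponent might be optimal. On the other hand, testing is often much cheaper than estimation, so a bin might cost no more than an unconditional independence test. In high dimension both guesses are wrong. Under the null, the law in a bin is a mixture of nearby product measures. Such a mixture can carry rare, heavy atoms, which produce the same collisions as diffuse dependence does. Its product structure nevertheless limits where these atoms can sit.

Theorem \ref{thm:main} gives the resulting exponent for all $d_X$, $d_Y$ and $1\le p\le2$. If $p/d_X+p/d_Y\ge1$, it is $\max\{2p,d_X,d_Y\}$. If $(d_X-p)(d_Y-p)>2p^2$, no test valid for all $d_Z$ can lower Warren's exponent by more than $3p/2$, and the exact saving tends to $p$ as both dimensions grow. A third regime lies between these two.

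The paper is arranged as follows. Section \ref{sec:bin} formulates the problem and states the theorem. Section \ref{sec:lower} constructs conditionally independent laws which imitate dependent ones. Section \ref{sec:upper} gives a test which prunes the contingency table of $(X,Y)$ until no such imitation survives. Section \ref{sec:disc} lists what remains open.

As for related work, minimax conditional independence testing has been studied for discrete variables \cite{CDKS} and under total variation smoothness \cite{NBW}. The closest paper is \cite{NWKB}, which treats scalar $X,Y,Z$ under $W_1$ smoothness, with a $W_2$ separation averaged over $Z$. The phenomena below involve multivariate data and do not appear there. Our problem is one of tolerant testing \cite{CJKL} in which the tolerated deviations have tensor structure, and we use several tools from distribution testing. These are moment matching \cite{VV,WY}, the multiscale reduction of $W_p$ to total variation \cite{DNNR,WB}, the splitting of heavy cells \cite{DK}, and the statistics of \cite{CDVV,DGKPP}. Hiding a mixture behind values of $Z$ that never repeat is the device of \cite{SP,KNBW}.

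\section{Testing within a single bin}\label{sec:bin}

Assume without loss of generality that $d_X\ge d_Y\ge1$. For a law $P$ of $(X,Y)$ with marginals $\mu,\nu$, put $\dep(P)=W_p(P,\mu\otimes\nu)$. We have
\[
W_p(\mu\otimes\nu,\mu'\otimes\nu')\le W_p(\mu,\mu')+W_p(\nu,\nu'),\qquad\text{hence}\qquad|\dep(P)-\dep(P')|\le3W_p(P,P').
\]
Also, a mixture of measures within $\delta$ of a given measure is itself within $\delta$ of that measure \cite[Lemma 6]{War}. After rescaling $Z$ we may take the Lipschitz constant to be $1$. The bins of \cite[Theorem 10]{War} then have diameter $\eps/8$.

\begin{defn}
A law of $(X,Y,Z)$ is an \emph{$\eps$-bin} if the support of $\LL_Z$ has diameter at most $\eps/8$, and $z\mapsto\LL_{(X,Y)|Z=z}$ is $1$-Lipschitz for $W_p$ on this support. Let $n^*(\eps)$ be the least $n$ for which some randomized test, given $n$ i.i.d.\ triples $(X_i,Y_i,Z_i)$,
\begin{itemize}
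\item accepts with probability at least $2/3$ every $\eps$-bin with $X\ci Y\mid Z$, and
\item rejects with probability at least $2/3$ every $\eps$-bin with $\max_z\dep(\LL_{(X,Y)|Z=z})\ge\eps$.
\end{itemize}
\end{defn}

Note that the test sees the exact values $Z_i$. To state the result, put
\[
A=\frac{d_X}p,\quad B=\frac{d_Y}p,\quad\kappa=(A-1)(B-1),\quad\alpha_*=\frac A{A+1},\quad\beta_*=\frac B{B+1},\quad\bar\alpha=\min\{\alpha_*,(B-1)\beta_*\},
\]
and define
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{cases}
\max\{2,A\}, & \kappa\le1,\\[3pt]
\max\bigl\{A,\ \tfrac12\bigl(A+B+(A-1)\bar\alpha+(B-1)\beta_*\bigr)\bigr\}, & 1<\kappa\le2,\\[3pt]
A+B-\beta_*-\min\bigl\{\alpha_*,\ \tfrac{2\beta_*}{A-1}\bigr\}, & \kappa>2.
\end{cases}
\end{equation}
The condition $\kappa>1$ is equivalent to $1/A+1/B<1$, and it forces $A>2$ and $B>1$.

\begin{thm}\label{thm:main}
Let $d_X\ge d_Y\ge1$.
\begin{enumerate}
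\item (Lower bound) Let $1\le p<\infty$ and $\varrho>0$. For all sufficiently large $d_Z$, we have $n^*(\eps)\ge\eps^{-p\Gamma+\varrho}$ for all small $\eps$.
\item (Upper bound) Let $1\le p\le2$. For every $d_Z$ there is $C=C(d_X,d_Y,d_Z,p)$ such that $n^*(\eps)\le\eps^{-p\Gamma}\log^C(1/\eps)$ for all small $\eps$.
\end{enumerate}
Thus, for $1\le p\le2$, the smallest exponent valid for all $d_Z$ is $p\Gamma$.
\end{thm}

\begin{cor}
Let $1\le p\le2$, and let $z\mapsto\LL_{(X,Y)|Z=z}$ be $L$-Lipschitz for $W_p$. Fix a partition of the support of $\LL_Z$ into $J$ bins of diameter at most $\eps/(8L)$, with $\eps$ small, and let $0<\pi\le1/3$. Suppose that each bin supplies $\eps^{-p\Gamma}\log^C(1/\eps)\log(J/\pi)$ observations. Then conditional independence can be tested against $\max_z\dep(\LL_{(X,Y)|Z=z})\ge2\eps$ with both error probabilities at most $\pi$. No exponent smaller than $p\Gamma$ has this property for all $d_Z$.
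\end{cor}

\begin{proof}
In each bin, take a majority vote over $O(\log(J/\pi))$ runs of the test from Theorem \ref{thm:main}(2), and reject if some bin rejects. Under the alternative, $\dep\ge\eps$ throughout the closure of one bin. For the last claim take $J=1$ and use Theorem \ref{thm:main}(1). The proof of Lemma \ref{lem:embed} below allows any constant in place of $1/8$.
\end{proof}

\begin{example}
For $p=1$ the exponents compare as follows.
\[
\begin{array}{c|cccccc}
(d_X,d_Y)&(2,2)&(3,1)&(3,2)&(3,3)&(4,2)&(10,10)\\\hline
d_X+d_Y&4&4&5&6&6&20\\
p\Gamma&2&3&7/2&9/2&44/9&170/9
\end{array}
\]
For $d_X=d_Y=d$, formula \eqref{eq:Gamma} reduces to the one in the abstract. In particular the exponent jumps. For $d=4$ it equals $4$ at $p=2$, but tends to $16/3$ as $p\uparrow2$.
\end{example}

Both halves of the proof concern the following description of the null.

\begin{defn}
Let $\NN(\delta)$ be the class of laws $P=\E[\mu_Z\otimes\nu_Z]$, where the random probability measures $\mu_Z,\nu_Z$ always lie within $W_p$-distance $\delta$ of the marginals $\mu=\E\mu_Z$ and $\nu=\E\nu_Z$ of $P$, respectively.
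\end{defn}

From now on $\eps$ is a small negative power of $2$, and
\[
t=\eps^{-p},\qquad\Lambda=\log(1/\eps).
\]
We write $u\lesssim v$ for $u\le Cv$, and $u\lessapprox v$ for $u\le\Lambda^Cv$, where $C$ does not depend on $\eps$ or on $P$. A quantity is \emph{negligible} if it is eventually smaller than every power of $\eps$. An event has \emph{overwhelming} probability if its complement has negligible probability. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value.

\section{Lower bounds via moment matching}\label{sec:lower}

Call $M>0$ \emph{hard} if there are $c,\gamma>0$ and, for each small $\eps$, random laws $P_0,P_1$ with two properties. First, with probability $1-o(1)$ we have $P_0\in\NN(\eps^{1+\gamma})$ and $\dep(P_1)\ge c\eps$. Second, $\|\E P_0^{\otimes n}-\E P_1^{\otimes n}\|_1=o(1)$ for $n=\lfloor t^M\rfloor$.

\begin{lem}\label{lem:embed}
If $M$ is hard and $d_Z>2pM/\gamma$, then $n^*(\eps')\gtrsim(\eps')^{-pM}$ for all small $\eps'$.
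\end{lem}

\begin{proof}
Choose $\eps$ with $\eps'\le c\eps<2\eps'$. A cube of diameter $\eps'/8$ contains $\gtrsim\eps^{-\gamma d_Z}$ points at mutual distances at least $4\eps^{1+\gamma}$. Let $Z$ be uniform on these points. Since their number is much larger than $n^2$, the values $Z_1,\dots,Z_n$ are distinct with probability $1-o(1)$.

For the alternative, draw $P_1$ and let $(X,Y)\sim P_1$ be independent of $Z$. For the null, draw $P_0$ and attach to each point $z$ an independently drawn component $\mu_z\otimes\nu_z$ of this mixture. Any two components are within $4\eps^{1+\gamma}$ of each other, so the result is a conditionally independent $\eps'$-bin. Given distinct $Z_1,\dots,Z_n$, the two laws of the remaining data are $\E P_0^{\otimes n}$ and $\E P_1^{\otimes n}$, up to $o(1)$. Hence the two error probabilities of any test sum to at least $1-o(1)$.
\end{proof}

We need two elementary tools. Here moments always include the moment of order zero.

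\begin{lem}\label{lem:lagrange}
Let $k\ge1$ and $v\in[-1,1]^j$, where $j\in\{1,2\}$. There are signed measures $\lambda,\lambda'$ on $\{0,\dots,k\}^j$ with the same moments of order at most $k$ as $\delta_v$ and $\frac12(\delta_v+\delta_{-v})$ respectively, such that $\|\lambda-\delta_0\|_1\le C_k|v|$ and $\|\lambda'-\delta_0\|_1\le C_k|v|^2$.
\end{lem}

\begin{proof}
Let $L_a$ be the Lagrange interpolation polynomials of the grid. Take $\lambda(a)=L_a(v)$ and $\lambda'(a)=\frac12(L_a(v)+L_a(-v))$, and expand at $v=0$.
\end{proof}

If a signed measure $\lambda=\lambda^+-\lambda^-$ has the same moments up to order $k$ as a probability measure $\rho$, then
\begin{equation}\label{eq:pair}
\lambda^+/\|\lambda^+\|_1\qquad\text{and}\qquad(\rho+\lambda^-)/\|\lambda^+\|_1
\end{equation}
are probability measures with equal moments up to order $k$.

\begin{lem}\label{lem:tail}
Let $P'$ be a probability measure on a finite set, $V$ a random signed measure, and $0<\theta\le1$. Suppose that $n\|V\|_1\le\theta$. Alternatively, suppose that $V=\sum_iV_i$ with independent centered terms satisfying $n\|V_i\|_1\le\theta$ and $n^2\sum_i\E\|V_i\|_1^2\le\theta^2$. Then, in the expansion of $\E(P'+V)^{\otimes n}$, the terms of degree greater than $k$ in $V$ have total norm at most $e\theta^{k+1}$.
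\end{lem}

\begin{proof}
The terms of degree $j$ have norm at most $n^j\|\E V^{\otimes j}\|_1/j!$. So it suffices to show that $\sum_j(n/\theta)^j\|\E V^{\otimes j}\|_1/j!\le e$. This is clear in the first case. In the second case, tensor products in which some $V_i$ occurs exactly once have mean zero. The sum is therefore at most
\[
\prod_i\Bigl(1+\sum_{j\ge2}\frac{(n/\theta)^j}{j!}\E\|V_i\|_1^j\Bigr)\le\prod_i\bigl(1+(n/\theta)^2\E\|V_i\|_1^2\bigr)\le e.\qedhere
\]
\end{proof}

The next two constructions live on the grids of spacing $\eps$ in $[0,1)^{d_X}$ and $[0,1)^{d_Y}$. These have $\ell_X=t^A$ and $\ell_Y=t^B$ points. For a law on the product grid we have $\dep(P)^p\ge\eps^p\|P-\mu\otimes\nu\|_1/2$. Whenever a formula below fails to give a nonnegative measure, we replace its value by the uniform law. Constants may depend on the integer $k$, which is chosen last.

\begin{prop}\label{prop:easy}
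Every $M<\max\{2,A\}$ is hard.
\end{prop}

\begin{proof}
For $M<2$, let $X$ and $Y$ each take two values at distance $1$. Let the four cell probabilities be $\frac14$ under $P_0$, and $\frac14\pm\frac12\eps^p$ with uniform marginals under $P_1$. Then $\dep(P_1)\ge\eps$, while the $\chi^2$ divergence is $4t^{-2}$.

For $M<A$, fix $\gamma>0$ with $M<A-4\gamma$, and put $\tau=t^{-\gamma}$ and $H=\tau^{-3}$. Divide the $X$-grid into $\ell=\ell_X/2$ pairs of neighbors. Let $u_i$ and $v_i$ be half the sum and half the difference of the point masses on pair $i$, and let $\bar u=\ell^{-1}\sum_iu_i$. Define $\nu$ and $v$ in the same way from a single pair in the $Y$-grid. Set
\[
P=\bar u\otimes\nu+\frac1\ell\sum_i\Bigl[(\xi_i+\xi_i')(u_i-\bar u)\otimes\nu+\tau(\xi_i-\xi_i')\,v_i\otimes v\Bigr].
\]
Let $\rho$ be uniform on $\pm(1,-1)/(4\tau)$. After rescaling, Lemma \ref{lem:lagrange} gives $\lambda$ on $\{0,H,\dots,kH\}^2$ with the moments of $\rho$ and with $\|\lambda-\delta_0\|_1\lesssim\tau^4$. Draw the pairs $(\xi_i,\xi_i')$ independently from the first law in \eqref{eq:pair} for $P_0$, and from the second for $P_1$.

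With overwhelming probability $\bar\xi=\ell^{-1}\sum_i(\xi_i+\xi_i')\lessapprox\tau$, and then $P\ge0$. Its $X$-marginal is $\mu=\ell^{-1}\sum_i(1-\bar\xi+\xi_i+\xi_i')u_i$, and
\[
P=\frac12\sum_\pm\Bigl(\mu\pm\frac1\ell\sum_i(\xi_i-\xi_i')v_i\Bigr)\otimes(\nu\pm\tau v).
\]
For $P_0$ all $\xi_i,\xi_i'$ are nonnegative. Each factor is then a probability measure, obtained from $\mu$ or $\nu$ by moving mass $\lessapprox\tau$ a distance $\eps$. Hence $P_0\in\NN(\eps^{1+\gamma/2})$. For $P_1$ all but a vanishing fraction of the pairs come from $\rho$, so $\|P_1-\mu\otimes\nu\|_1\ge\frac12-o(1)$.

Finally, pass from one prior to the other one index $i$ at a time, conditioning on the other indices. With overwhelming probability $P\ge0$ for every value of the current pair, including zero. Lemma \ref{lem:tail} applies with $\theta\asymp nH/\ell\lesssim t^{-\gamma}$, and the terms of degree at most $k$ cancel. Up to a negligible term, the total distance is $\lesssim\ell\theta^{k+1}$. This is $o(1)$ for large $k$.
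\end{proof}

The main construction rests on the following observation. Collapsing a cube of side $s$ in the uniform law to a point costs about $s^{1+d_Y/p}$ in $W_p$. A budget of $\eps$ thus buys an atom of mass $t^{-\beta_*}$ for $Y$. The null will pair each such atom with many smaller atoms for $X$.

\begin{prop}\label{prop:main-lower}
Let $\alpha>0$, $\beta>\beta_*$ and $w\ge0$ satisfy
\begin{equation}\label{eq:params}
\alpha+2\beta<B,\qquad2\beta-(A-1)\alpha<w<\beta,\qquad2\alpha+2\beta<A+w.
\end{equation}
If $w=0$, every $M<A+B-\alpha-\beta$ is hard. If $w>0$, every $M<B+(A-w)/2$ is hard.
\end{prop}

\begin{proof}
By \eqref{eq:params} we can choose $h$ with $\alpha+2\beta-w<h<\min\{A\alpha,A\}$. Divide the two grids into dyadic cubes, called \emph{blocks}, with $H_X\asymp t^h$ and $H_Y\asymp t^{B-\beta}$ points respectively. Put
\[
N=\ell_X\ell_Y,\qquad\tau=H_Y/\ell_Y\asymp t^{-\beta},\qquad H=t^{\alpha+\beta}.
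\]
For a point $i$ of the $X$-grid (a row), let $\phi_i$ be $\delta_i$ minus the uniform law on its block. Define $\psi_j$ likewise for a point $j$ of the $Y$-grid (a column). With $U_X,U_Y$ the uniform laws on the grids, set
\[
P_\xi=U_X\otimes U_Y+\frac1N\sum_{i,j}\xi_{ij}\,\phi_i\otimes\psi_j .
\]
The marginals of $P_\xi$ are $U_X$ and $U_Y$.

\emph{The priors.} Let $\rho$ be uniform on $\pm1/8$. Lemma \ref{lem:lagrange} gives $\lambda$ on $\{0,H,\dots,kH\}$ with the moments of $\rho$ and with $\|\lambda-\delta_0\|_1\lesssim H^{-2}$. For $(a,b)\in\mathbb{R}^2$, let $\lambda_{a,b}$ be the signed measure of total mass one which equals $t^w(a\lambda^++b\lambda^-)$ away from $0$. It is a probability measure for $(a,b)\in\{0,\dots,k\}^2$, and it equals $\lambda$ at $(a,b)=(t^{-w},-t^{-w})$.

The moments of $\lambda_{a,b}^{\otimes s}$ of order at most $k$ are polynomials of degree at most $k$ in $(a,b)$. A second use of Lemma \ref{lem:lagrange} therefore gives weights $c$ on $\{0,\dots,k\}^2$, with $\|c-\delta_0\|_1\lesssim t^{-w}$, such that $\sum c_{ab}\lambda_{a,b}^{\otimes s}$ has the same moments up to order $k$ as $\rho^{\otimes s}$.

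Divide the matrix $\xi$ into \emph{strips}. These are single entries if $w=0$, and whole columns if $w>0$. With $s$ the length of a strip, draw the strips independently from
\[
\frac1{\|c^+\|_1}\sum_{a,b}c^+_{ab}\lambda_{a,b}^{\otimes s}\quad\text{for }P_0,\qquad\qquad\frac1{\|c^+\|_1}\Bigl(\rho^{\otimes s}+\sum_{a,b}c^-_{ab}\lambda_{a,b}^{\otimes s}\Bigr)\quad\text{for }P_1.
\]
These two laws have equal moments up to order $k$.

Call an entry of size at least $H$ a \emph{spike}. Each entry is a spike with probability $\lesssim H^{-2}$, and distinct columns are independent. Given the mixture components of all strips, the entries are independent, and each is a spike with probability $\lesssim t^wH^{-2}$. By Chernoff's inequality, the following hold with overwhelming probability, whichever of the two laws is used for each strip.
\begin{itemize}
\item[(a)] Each column has at most $\Lambda^2(1+H_Xt^wH^{-2})$ spikes in each $X$-block.
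\item[(b)] Each column has $\lessapprox\ell_Xt^wH^{-2}$ spikes in all.
\item[(c)] Each row has $\lessapprox1+H_YH^{-2}$ spikes in each $Y$-block, and $\lessapprox1+\ell_YH^{-2}$ in all.
\item[(d)] At most $R$ columns contain spikes, where $R\asymp t^{B-w}$ is a fixed integer.
\end{itemize}
Let $\xi^+$ be the matrix that keeps only the spikes. By \eqref{eq:params} and the choice of $h$, its averages satisfy
\begin{equation}\label{eq:avgs}
\begin{aligned}
&o(t^{w-\beta})&&\text{over an $X$-block in a column,}&\qquad&\lessapprox t^w/H&&\text{over a column,}\\
&o(1)&&\text{over a $Y$-block in a row,}&&o(\tau)&&\text{over a row.}
\end{aligned}
\end{equation}
Now $NP_\xi(i,j)$ equals $1+\xi_{ij}$, minus the two one-dimensional block averages of $\xi$, plus its two-dimensional block average. Hence $NP_\xi\ge\frac12-o(1)$.

\emph{The alternative is dependent.} With probability $1-o(1)$, a fraction bounded away from zero of the entries of $\xi$ are independent signs $\pm1/8$. The block averages of these signs have mean square $o(1)$, and $\xi^+$ has overall average $o(1)$. Thus $\|P_1-U_X\otimes U_Y\|_1\gtrsim1$, and so $\dep(P_1)\gtrsim\eps$.

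\emph{The null is a mixture of nearby products.} Here $\xi=\xi^+$. For each column $j$ containing a spike, put
\[
\mu_j=U_X+\frac{3R}{N\tau}\sum_i\xi_{ij}\phi_i,\qquad\nu_j=U_Y+\tau\psi_j .
\]
Summing over these columns, put also
\[
\mu_0=U_X-\frac1R\sum_j(\mu_j-U_X),\qquad\nu_0=U_Y-\frac1R\sum_j(\nu_j-U_Y).
\]
Give weight $1/(3R)$ to each $\mu_j\otimes\nu_j$, weight $1/3$ to each of $\mu_0\otimes U_Y$ and $U_X\otimes\nu_0$, and the remaining weight to $U_X\otimes U_Y$. The linear terms cancel, and the mixture is exactly $P_\xi$.

All these factors are nonnegative. For $\mu_j$, use $3R/(N\tau)\asymp t^{\beta-w}/\ell_X$ and the first bound in \eqref{eq:avgs}. For $\mu_0$, use the last bound in \eqref{eq:avgs}. For $\nu_j$, use $\tau/H_Y=1/\ell_Y$. For $\nu_0$, use $\tau/R\le1/\ell_Y$, which holds because $w<\beta$.

Each factor arises from the uniform law by moving mass inside blocks. The mass moved is $\lessapprox t^{\beta-w}t^w/H=t^{-\alpha}$ for $X$, and at most $\tau$ for $Y$. The corresponding values of $W_p^p$ are therefore
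\[
\lessapprox\eps^p\,t^{h/A-\alpha}\qquad\text{and}\qquad\lesssim\eps^p\,t^{(B-\beta)/B-\beta}.
\]
Both exponents of $t$ are negative, since $h<A\alpha$ and $\beta>\beta_*$. Hence $P_0\in\NN(\eps^{1+\gamma})$ for some $\gamma>0$.

\emph{The samples are indistinguishable.} Change the law of one strip at a time, conditioning on the other strips. Write $P_\xi=P'+V$, where $V$ is the contribution of the current strip. Outside an event of negligible probability the other strips satisfy (a) and (c), so $P'$ is a probability measure.

If $w=0$, one more spike does not affect \eqref{eq:avgs}, so $P'+V\ge0$. Also $n\|V\|_1\lesssim nH/N$.

If $w>0$, condition further on the mixture component of the current column. Since $\sum_i\phi_i=0$, we may center its i.i.d.\ entries without changing $V$. They have second moment $\lesssim t^w$. So the second hypothesis of Lemma \ref{lem:tail} holds with $\theta\asymp nt^{(A+w)/2}/N$, where we use $H\le t^{(A+w)/2}$.

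In this case $P'+V$ may fail to be nonnegative, but only if the current column violates (a). Let $W$ count its spikes in the offending blocks. Then $P'+V$ is within $4kHW/N$ of a probability measure, and so $\|(P'+V)^{\otimes n}\|_1\le2^W$. A binomial variable $T$ with mean $u$ satisfies $\E[2^T;T>x]\le2^{-x}e^{3u}$. By independence of the blocks, $\E[2^W;W>0]$ is negligible. Hence we may use $(P'+V)^{\otimes n}$ as the law of the sample at negligible cost.

In both cases, our assumption on $M$ gives $\theta\lesssim t^{-c'}$ with $c'>0$ independent of $k$. The terms of degree at most $k$ cancel. By Lemma \ref{lem:tail}, the total distance is $\lesssim N\theta^{k+1}$ up to a negligible term, and this is $o(1)$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
By Lemma \ref{lem:embed}, it suffices to show that every $M<\Gamma$ is hard. Proposition \ref{prop:easy} settles the case $\kappa\le1$ and the term $A$ in \eqref{eq:Gamma}.

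Let $\kappa>1$. The interval $(\beta_*/(A-1),\bar\alpha)$ is nonempty. For $\alpha$ in it, \eqref{eq:params} can be met with $\beta$ arbitrarily close to $\beta_*$ and $w$ arbitrarily close to $\max\{0,2\beta_*-(A-1)\alpha\}$. If $(A-1)\alpha>2\beta_*$, it can be met with $w=0$.

Suppose that $2\beta_*/(A-1)<\bar\alpha$, which forces $\kappa>2$. Take $w=0$ and let $\alpha\downarrow2\beta_*/(A-1)$. The bound of Proposition \ref{prop:main-lower} then tends to $\Gamma$.

Otherwise let $\alpha\uparrow\bar\alpha$, with $w>0$. Since $B=(B+1)\beta_*$, the bound tends to
\[
\tfrac12\bigl(A+B+(A-1)\bar\alpha+(B-1)\beta_*\bigr).
\]
For $\kappa\le2$ this is the remaining term in \eqref{eq:Gamma}. For $\kappa>2$ we have $\bar\alpha=\alpha_*$ in the present case, and the limit is $A+B-\alpha_*-\beta_*=\Gamma$.
\end{proof}

\section{Conditional independence testing via pruning}\label{sec:upper}

Throughout this section $1\le p\le2$. Our goal is the following.

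\begin{prop}\label{prop:upper}
There are constants $C_*,C$, depending only on $d_X,d_Y,p$, and a test using $\Lambda^Ct^\Gamma$ draws from $P$, with the following property. With probability $1-o(1)$, uniformly in $P$, it accepts if $P\in\NN(\eps\Lambda^{-C})$ and rejects if $\dep(P)\ge C_*\eps$.
\end{prop}

The test discretizes at each scale, deletes a small set of cells from the resulting table, and applies a chi-square test to the rest. A small deletion cannot hide real dependence. The work lies in showing that it can remove the spurious dependence of the null.

The value of $\Gamma$ enters only through the next lemma, which is proved in Appendix \ref{app:exponent}. Put
\[
\KK=\bigl\{(\alpha,\beta)\in[0,\alpha_*]\times[0,\beta_*]:\ \alpha+\beta<\min\{A\alpha,B\beta\}\bigr\},
\]
and let $F_1=A-\alpha+B\beta$ and $F_2=B-\beta+A\alpha$.

\begin{lem}\label{lem:exponent}
We have $\Gamma\ge\max\{2,A,B\}$. If $(\alpha,\beta)\in\KK$, then $A,B>1$, $A+B>4$ and $F_1+F_2\le2\Gamma$. Moreover, $F_1>\Gamma$ implies $(A-1)\alpha\le2\beta$, and $F_2>\Gamma$ implies $(B-1)\beta\le2\alpha$.
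\end{lem}

Let $K=\Lambda^{C_0}$, where $C_0$ is a large constant chosen last. Implied constants will not depend on $C_0$. Put
\[
m=K^2t^\Gamma,\qquad\delta=\eps K^{-1/p},\qquad Q=\mu\otimes\nu.
\]
A \emph{batch} is a Poisson$(m)$ number of independent draws from $P$ or from $Q$. A draw from $Q$ is made by combining the coordinates of two observations. Every step uses fresh data, and there are $O(\Lambda^2)$ steps. So $O(\Lambda^2m)$ observations suffice with overwhelming probability.

For $r\in\{\eps,2\eps,\dots,1\}$, round each coordinate independently to one of the two adjacent multiples of $r$, preserving its mean. A point $x$ goes to the grid point $i$ with probability $g_i(x)=\prod_k(1-|x_k-i_k|/r)_+$. Write $P^r,Q^r$ for the rounded laws. We have the following form of the usual multiscale bound, proved in Appendix \ref{app:multi}:
\begin{equation}\label{eq:multi}
W_p^p(P,Q)\lesssim\eps^p+\sum_rr^p\|P^r-Q^r\|_1 .
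\end{equation}
We can therefore fix $C_*$ such that $\dep(P)\ge C_*\eps$ implies $\|P^r-Q^r\|_1\ge(\eps/r)^p/\Lambda$ for some $r$. The test examines every scale and rejects if any scale does. Fix $r$, and put
\[
\eta=(\eps/r)^p\in[1/t,1],\quad\sigma=\eta/K,\quad\zeta=\eta/\sqrt K,\quad\ell_X=(t\eta)^A,\quad\ell_Y=(t\eta)^B,\quad N=\ell_X\ell_Y .
\]
Thus $\ell_X=r^{-d_X}$ and $\ell_Y=r^{-d_Y}$.

We next split the heavy grid points. Let $\mathsf B_{i,k}$ be the closed sup-norm ball of radius $2^{k+1}r$ about $i$. Let $\hat\mu$ be an empirical measure of $\lceil m\rceil$ observations, and put
\[
\bar\mu_i=1/\ell_X+2\max_{k\ge0}2^{-kd_X}\hat\mu(\mathsf B_{i,k}).
\]
Then $\sum_i\bar\mu_i\lesssim\Lambda$. Since $m\ge K^2\ell_X$, Chernoff's inequality shows that with overwhelming probability
\begin{equation}\label{eq:envelope}
\mu(\mathsf B_{i,k})\le2^{kd_X}\bar\mu_i\qquad\text{for all }i,k.
\end{equation}
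Split $i$ into $\lceil\ell_X\bar\mu_i\rceil$ \emph{rows}, and send each observation at $i$ to a uniformly random one of them. Form \emph{columns} from $Y$ in the same way. We condition on \eqref{eq:envelope} and its analogue for $\nu$.

From now on $P$ and $Q$ also denote the induced laws on the table, and $\Delta=P-Q$. Splitting does not change $\|\Delta\|_1$. There are $\lessapprox\ell_X$ rows, each of mass at most $1/\ell_X$, and likewise for columns. In particular $Q_e\le1/N$ for every cell $e$. For a set $S$ of cells, put
\[
\chi(S)=N\sum_{e\notin S}\Delta_e^2 .
\]

\begin{lem}\label{lem:decomp}
If $P\in\NN(\delta)$, then $\Delta$ is a sum of $O(\Lambda)$ \emph{flat} terms and $O(\Lambda^2)$ \emph{spiked} terms. A flat term $D$ satisfies $\|D\|_\infty\lesssim1/N$ and $N\|D\|_2^2\lesssim\sigma^2$. A spiked term has the form $D=\E[\phi\otimes\psi]$, where $\phi,\psi\ge0$ are random vectors with
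\begin{align*}
\|\phi\|_1&\lesssim\tau_X:=\sigma t^{-\alpha},&\|\phi\|_\infty&\lesssim h_X:=t^{A\alpha}/\ell_X,\\
\|\psi\|_1&\lesssim\tau_Y:=\sigma t^{-\beta},&\|\psi\|_\infty&\lesssim h_Y:=t^{B\beta}/\ell_Y.
\end{align*}
Here $(\alpha,\beta)\in[0,\alpha_*]\times[0,\beta_*]$ depends on the term. If $(\alpha,\beta)\notin\KK$, then $N\|D\|_2^2\lesssim\sigma^2$. If $(\alpha,\beta)\in\KK$, then $\tau_X\ge h_X$ and $\tau_Y\ge h_Y$.
\end{lem}

\begin{proof}
For each $z$, let $(X,X')$ be an optimal coupling of $\mu$ and $\mu_z$, chosen measurably \cite[Corollary 5.22]{Vil}. Put $T=|X-X'|/r$, so that $\E T^p\le\sigma$. After rounding, $\mu_z-\mu=\sum_{k\ge0}\phi^k$, with $O(\Lambda)$ terms
\[
\phi^0_i=\E\bigl[g_i(X')1_{T\le1}-g_i(X)\bigr],\qquad\phi^k_i=\E\bigl[g_i(X');\ 2^{k-1}<T\le2^k\bigr]\quad(k\ge1).
\]
The $k$th integrand vanishes unless $X\in\mathsf B_{i,k}$, so $|\phi_i^k|\le2^{kd_X}\bar\mu_i$ by \eqref{eq:envelope}. For $k=0$ the integrand is $\lesssim\min\{1,T\}$ in absolute value. By Cauchy--Schwarz and the bounded overlap of the balls $\mathsf B_{i,0}$,
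\[
\sum_i(\phi_i^0)^2/\bar\mu_i\lesssim\E\min\{1,T\}^2\le\sigma .
\]
The last inequality is the only place where we use $p\le2$.

After splitting, we thus have $\|\phi^0\|_\infty\le1/\ell_X$ and $\|\phi^0\|_2^2\lesssim\sigma/\ell_X$. For $k\ge1$ we have
\[
0\le\phi^k\le2^{kd_X}/\ell_X,\qquad\|\phi^k\|_1\lesssim\sigma2^{-kp},\qquad\E_Z\phi^k\le1/\ell_X .
\]
The last bound holds because $\phi^k\le\mu_z$ on rows and $\E\mu_Z=\mu$.

Define $\alpha$ by $t^\alpha=\min\{2^{kp},\max\{1,\sigma\ell_X\}^{1/(A+1)}\}$. Then $0\le\alpha\le\alpha_*$, and $\tau_X\ge h_X$ whenever $\alpha>0$. The stated bounds on $\phi^k$ follow; when the minimum is not $2^{kp}$, use $\|\phi^k\|_\infty\le\|\phi^k\|_1$. Decompose $\nu_z-\nu=\sum_l\psi^l$ in the same way.

Now $\Delta=\sum_{k,l}D_{kl}$ with $D_{kl}=\E_Z[\phi^k\otimes\psi^l]$. The term $D_{00}$ is clearly flat. For $l\ge1$, column $j$ of $D_{0l}$ has sup norm at most $\E_Z\psi^l_j/\ell_X$, and Euclidean norm $\lesssim\sqrt{\sigma/\ell_X}\,\E_Z\psi_j^l$. Since $\sum_j(\E_Z\psi^l_j)^2\lesssim\sigma/\ell_Y$, this term is flat, and so is $D_{k0}$.

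The terms with $k,l\ge1$ are spiked. They satisfy $\|D\|_1\lesssim\sigma^2t^{-\alpha-\beta}$. Bounding one factor by its sup norm and averaging the other gives $\|D\|_\infty\lesssim t^{\min\{A\alpha,B\beta\}}/N$. Multiplying these two bounds proves the claim for $(\alpha,\beta)\notin\KK$. On $\KK$, both $\alpha$ and $\beta$ are positive.
\end{proof}

For a spiked term, put
\begin{equation}\label{eq:E}
E_1=\frac Nm\tau_Xh_Y=\frac{\sigma\eta^A}{K^2}\,t^{F_1-\Gamma},\qquad E_2=\frac Nmh_X\tau_Y=\frac{\sigma\eta^B}{K^2}\,t^{F_2-\Gamma}.
\end{equation}
The first pruning step removes overfull rectangles. To make it generalize beyond the sample, we use a leave-one-out construction in the spirit of \cite{HLW}.

\begin{lem}\label{lem:rect}
From one batch we can construct a set $S_0$ of cells with the following property. If $P\in\NN(\delta)$, then with probability at least $1-\Lambda^{-3}$ we have $|S_0|\lessapprox\sigma^2N$, and every spiked term satisfies
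\[
N\sum_{e\notin S_0}|\Delta_e|D_e\lessapprox\sigma^2+E_1+E_2 .
\]
\end{lem}

\begin{proof}
Add artificial Poisson points to a batch from $P$, so that the cell counts $\omega_e$ are independent with means $m\tilde P_e$, where $\tilde P_e=P_e+1/N\ge|\Delta_e|$. Call a rectangle $I\times J$, with $I$ and $J$ arbitrary sets of rows and columns, \emph{overfull} if it contains more than
\[
T(I,J)=\Lambda^2\bigl(|I|+|J|+m|I||J|/N\bigr)
\]
points. Repeatedly delete all remaining points in the first overfull rectangle, in a fixed order, until none is left. Let $S_0$ be the set of cells $e$ which this procedure empties when it is run on $\omega$ with one extra point at $e$.

The Poisson identity $\E[\omega_eG(\omega)]=m\tilde P_e\,\E G(\omega+\delta_e)$ gives, for any fixed $f\ge0$,
\[
m\,\E\tilde P(S_0)=\E\,\#\{\text{deleted points}\},\qquad m\,\E\sum_{e\notin S_0}\tilde P_ef_e=\E\sum_{\text{surviving points}}f .
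\]
The surviving points leave no rectangle overfull. Integrating over the level sets of $\phi$ and $\psi$, we get
\[
\sum_{\text{surviving points}}\phi\otimes\psi\le\Lambda^2\Bigl(\|\phi\|_1\|\psi\|_\infty+\|\phi\|_\infty\|\psi\|_1+\frac mN\|\phi\|_1\|\psi\|_1\Bigr).
\]
Taking $f=D$ proves the second claim in expectation.

By Lemma \ref{lem:decomp}, $\omega$ is a superposition of background points, with mean $\lesssim m\Lambda/N$ per cell, and other points, with total mean $\lessapprox m\sigma^2$. There are $e^{O(\Lambda s)}$ rectangles with $|I|+|J|=s$. By Chernoff's inequality, with overwhelming probability each rectangle contains at most $T(I,J)/2$ background points. On that event, at most half of the points in each deletion are background points. The complementary event contributes negligibly, by Cauchy--Schwarz. Hence $\E|S_0|/N\le\E\tilde P(S_0)\lessapprox\sigma^2$. Markov's inequality finishes the proof.
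\end{proof}

The second pruning step removes groups of columns whose sum is irregular. Given a set $S$ of cells, a number $\chi>0$ and a set $J$ of columns, put
\[
d_i=m\sum_{j\in J:\,(i,j)\notin S}\Delta_{ij},\qquad\Phi(J)=\sum_i\min\{|d_i|,d_i^2\},\qquad\Theta(s)=\frac s\sigma+\frac{m^2s^2\chi}{N\ell_Y\zeta}.
\]

\begin{lem}\label{lem:cols}
Let $S$ and $\chi\ge\max\{\chi(S),\eta^2/K\}$ be given. From four batches we can select a set of columns such that, with overwhelming probability, at most $\zeta\ell_Y$ columns are selected, and every set $J$ of at most $N/m$ unselected columns satisfies $\Phi(J)\lessapprox\Theta(|J|)$. The same holds for rows.
\end{lem}

\begin{proof}
Fix $J$ with $|J|=s\le N/m$. Let $V_i,V_i'$ count the points of two batches from $P$ in $(\{i\}\times J)\setminus S$. Let $U_i,U_i'$ do the same for two batches from $Q$. Their means $v_i$ and $u_i$ satisfy
\[
v_i-u_i=d_i,\qquad u_i\le\frac{ms}N\le1,\qquad\sum_iu_i^2\le\frac{m^2s^2}{N\ell_Y}.
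\]
Consider the statistic of \cite{DGKPP}, written as
\[
T_J=\sum_i\bigl[\min(V_i,V_i')+\min(U_i,U_i')-\min(V_i,U_i')-\min(U_i,V_i')\bigr].
\]
Its mean is $\sum_i\sum_{k\ge1}\bigl(\PP(V_i\ge k)-\PP(U_i\ge k)\bigr)^2$. For fixed $i$, these differences have a common sign, are at most $1$ in absolute value, and sum to $d_i$. If $v_i\le10$, the first of them is $\gtrsim|d_i|$ in absolute value. If $v_i>10$, those with $2\le k\le v_i/2$ exceed $1/4$. Hence $\E T_J\asymp\Phi(J)$.

Let $f$ be any one of the four sums that make up $T_J$. Since $\E\min(V_i,V_i')\le\min\{v_i,v_i^2\}$, and the cross terms are bounded by the diagonal ones, $\E f\lesssim\Phi(J)+\sum_iu_i^2$.

We use the inequality of McDiarmid and Reed \cite{MR} for self-bounding functions, in the following form. Let $f\ge0$ be a function of independent Bernoulli variables. Suppose that setting one variable to zero lowers $f$ by $0$ or $1$, and that these decrements sum to at most $2f$. Then
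\[
\PP(|f-\E f|\ge x)\le2\exp\Bigl(-\frac{x^2}{4\E f+4x}\Bigr).
\]
Our sums satisfy this hypothesis when Poisson variables are approximated by sums of Bernoulli variables. So, outside an event of probability $8e^{-\Lambda^2s}$,
\[
|T_J-\E T_J|\le\tfrac12\E T_J+C\Lambda^2\Bigl(s+\sqrt{m^2s^3/(N\ell_Y)}\Bigr)\le\tfrac12\E T_J+C'\Lambda^2\Theta(s).
\]
The last step uses the arithmetic-geometric mean inequality and $\zeta/\chi\le1/\sigma$. By a union bound, this holds for all $J$ at once with overwhelming probability.

Select a smallest set of columns such that every set $J$ of at most $N/m$ remaining columns has $T_J\le\Lambda^3\Theta(|J|)$. The bound on $\Phi$ follows. To bound the size of the selection, call column $j$ \emph{light} if
\[
\sum_{i:\,(i,j)\notin S}\Delta_{ij}^2\le\frac\chi{N\ell_Y\zeta}.
\]
At most $\zeta\ell_Y$ columns are not light. Any set $J$ of light columns has $\Phi(J)\le\|d\|_2^2\le\Theta(|J|)$, by the triangle inequality. So selecting the columns that are not light is admissible, and the smallest selection is no larger.
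\end{proof}

Exceptional rows can make every column look irregular, and conversely. A single round of selection therefore need not suffice, but each round makes progress.

\begin{lem}\label{lem:halve}
Let $P\in\NN(\delta)$, let $S\supseteq S_0$, and let $\chi\ge\max\{\chi(S),\eta^2/K\}$. Let $S'$ be the union of $S$ with the rows and columns selected in Lemma \ref{lem:cols}. On the events of Lemmas \ref{lem:rect} and \ref{lem:cols}, we have $\chi(S')\le\chi/2$.
\end{lem}

\begin{proof}
We have $\chi(S')=\sum_DN\sum_{e\notin S'}\Delta_eD_e$, where $D$ runs over the $O(\Lambda^2)$ terms of Lemma \ref{lem:decomp}. It suffices to show that each term contributes $\lessapprox\chi/\sqrt K$. Note that $\sigma^2\le\chi/K$.

A term with $N\|D\|_2^2\lesssim\sigma^2$ contributes $\lesssim\sigma\sqrt\chi$, by Cauchy--Schwarz. A spiked term with $E_1,E_2\le\sigma^2$ contributes $\lessapprox\sigma^2$, by Lemma \ref{lem:rect}. By symmetry, it remains to treat a spiked term with $(\alpha,\beta)\in\KK$ and $E_1>\sigma^2$.

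Since $A>1$ and $\eta\le1$, \eqref{eq:E} forces $F_1>\Gamma$. Lemma \ref{lem:exponent} then gives
\begin{equation}\label{eq:keyfacts}
(A-1)\alpha\le2\beta,\qquad E_1E_2\le\sigma^2\eta^4/K^4=\sigma^6 .
\end{equation}
Let $s=\lfloor\tau_Y/h_Y\rfloor\ge1$. Then $ms/N\le\tau_X\tau_Y/E_1<1$, so Lemma \ref{lem:cols} applies to sets of at most $s$ columns.

Set $\phi$ and $\psi$ to zero on the selected rows and columns. Then $\psi$ is $O(h_Y)$ times a convex combination of indicators of sets $J$ of at most $s$ unselected columns. For each such $J$, treating $|d_i|\le1$ and $|d_i|>1$ separately gives
\[
\Bigl|\sum_i\phi_id_i\Bigr|\le\|\phi\|_2\sqrt{\Phi(J)}+\|\phi\|_\infty\Phi(J)\lessapprox\sqrt{\tau_Xh_X\Theta(s)}+h_X\Theta(s).
\]
Put $G=\frac Nmh_Xh_Y\Theta(s)$. The contribution of $D$ is therefore
\[
\lessapprox\sqrt{E_1G}+G\le\sqrt{E_1G}+E_1G/\sigma^2 .
\]
Finally, using $h_Ys\le\tau_Y$ and \eqref{eq:keyfacts},
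\[
E_1G\le\frac{E_1E_2}\sigma+\frac{\ell_X\tau_Xh_X\tau_Y^2\,\chi}\zeta\le\sigma^5+t^{(A-1)\alpha-2\beta}\,\frac{\sigma^3\chi}\zeta\le\frac{2\sigma^2\chi}{\sqrt K}.
\]
So the contribution is $\lessapprox\chi/\sqrt K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
At scale $r$, start from $S=S_0$ and $\chi=2N$, which is at least $\chi(S)$. While $\chi\ge\eta^2/K$, add to $S$ the rows and columns selected by the rule of Lemma \ref{lem:cols}, and halve $\chi$. This takes $O(\Lambda)$ rounds. Then use four more batches, with cell counts $V,V'$ from $P$ and $U,U'$ from $Q$, to form the estimator \cite{CDVV}
\[
\hat\chi=\frac N{m^2}\sum_{e\notin S}(V_e-U_e)(V_e'-U_e').
\]
Reject if $|S|>\eta K^{-1/4}N$ or if $\hat\chi>\eta^2K^{-1/2}$.

Given $S$, the estimator is unbiased for $\chi(S)$. Its variance is
\[
\sum_{e\notin S}\Bigl[\frac{N^2}{m^2}(P_e+Q_e)^2+\frac{2N^2}m\Delta_e^2(P_e+Q_e)\Bigr]\lesssim\frac N{m^2}\bigl(1+\chi(S)\bigr)+\frac{\sqrt N}m\,\chi(S)\sqrt{1+\chi(S)},
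\]
because $\|Q\|_2^2\le1/N$. Since $1/t\le\eta\le1$, we have $\sqrt N/\eta^2\le\max\{t^{(A+B)/2},t^2\}\le t^\Gamma$. Hence $\sqrt N/m\le\eta^2/K^2$, and the variance is $\lesssim K^{-1}\max\{\chi(S),\eta^2/K\}^2$.

If $P\in\NN(\delta)$, Lemmas \ref{lem:rect}--\ref{lem:halve} give $|S|\lessapprox\zeta N$ and $\chi(S)\le\eta^2/K$. By Chebyshev's inequality, for $C_0$ large, each of the $O(\Lambda)$ scales rejects with probability $O(\Lambda^{-3})$.

If $\dep(P)\ge C_*\eps$, then at some scale $(Q-P)_+$ has mass at least $\eta/(2\Lambda)$. If $S$ is not too large, then $Q(S)\le\eta K^{-1/4}$, so $\sum_{e\notin S}|\Delta_e|\ge\eta/(4\Lambda)$. There are $\lessapprox N$ cells, so Cauchy--Schwarz gives $\eta^2\lessapprox\chi(S)$. For $C_0$ large, this scale rejects with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Consider an $\eps'$-bin, and choose $\eps$ with $\eps'/4<C_*\eps\le\eps'/2$. Partition $\mathbb{R}^{d_Z}$ into cubes of diameter $\delta=\eps\Lambda^{-C}$. The support of $\LL_Z$ meets $O(\Lambda^{Cd_Z})$ of them. Apply Proposition \ref{prop:upper} to the observations in the most populated cube $\mathsf C$.

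Given the cube containing each observation, these are i.i.d.\ with law $P=\LL_{(X,Y)|Z\in\mathsf C}$. Under the null, $P\in\NN(\delta)$. Under the alternative, $P$ is within $\eps'/8$ of a law with $\dep\ge\eps'$, and so $\dep(P)\ge5\eps'/8\ge C_*\eps$.
\end{proof}

\section{Discussion}\label{sec:disc}

For $1\le p\le2$, Theorem \ref{thm:main} settles how far the exponent in Warren's per-bin guarantee can be lowered while remaining independent of $d_Z$. We close with one immediate extension and three open problems.
\begin{enumerate}
\item \emph{H\"older continuity.} The first extension proposed in \cite[Section 4]{War} replaces the Lipschitz assumption by H\"older continuity of order $s\in(0,1]$. With bins of diameter $(\eps/8)^{1/s}$, Theorem \ref{thm:main} holds with the same $\Gamma$. Only the spacing of the points in Lemma \ref{lem:embed} and the size of the cubes in the last proof change.

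\item \emph{Orders $p>2$.} The lower bound remains valid, but we have not matched it. Short displacements under the null can then create more $\chi^2$ dependence at a coarse scale than the alternative does, and the bound on flat terms in Lemma \ref{lem:decomp} fails.

\item \emph{A fixed dimension $d_Z$.} Our lower bound needs enough room in a bin to keep the $Z_i$ well separated. For small $d_Z$, observations with nearly equal $Z$ carry extra information, and the exponent may be smaller than $p\Gamma$. We have not determined it.

\item \emph{Computation.} Lemmas \ref{lem:rect} and \ref{lem:cols} search over exponentially many sets. We do not know whether a polynomial-time test attains the exponent $p\Gamma$ when $\kappa>1$.
\end{enumerate}

\appendix

\section{Proof of Lemma \ref{lem:exponent}}\label{app:exponent}

Recall that $A\ge B$, that $A\alpha_*=A-\alpha_*$, and that $B\beta_*=B-\beta_*$. If $\kappa\le2$, the bound $\Gamma\ge\max\{2,A\}$ is immediate from \eqref{eq:Gamma}. If $\kappa>2$, then $A>2$ and
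\[
\Gamma>A+B-\beta_*-(B-1)\beta_*=A+\beta_* .
\]

Let $(\alpha,\beta)\in\KK$. Then $(\alpha+\beta)(1/A+1/B)<\alpha+\beta$, so $1/A+1/B<1$. Hence $\kappa>1$, $A,B>1$ and $A+B>4$. Since $\alpha<(B-1)\beta$, we have $\alpha\le\bar\alpha$. Therefore
\[
\frac{F_1+F_2}2\le\frac{A+B+(A-1)\bar\alpha+(B-1)\beta_*}2\le A+B-\alpha_*-\beta_* .
\]
The middle expression is at most $\Gamma$ when $\kappa\le2$, and the last one is at most $\Gamma$ when $\kappa>2$.

Suppose that $(A-1)\alpha>2\beta$. Together with $\alpha<(B-1)\beta$, this gives $\kappa>2$. Then
\[
F_1\le A+\Bigl(B-\frac2{A-1}\Bigr)\beta_*=A+B-\beta_*\frac{A+1}{A-1}\le\Gamma .
\]
Suppose instead that $(B-1)\beta>2\alpha$. Again $\kappa>2$, and the symmetric computation gives
\[
F_2\le A+B-\alpha_*\frac{B+1}{B-1}\le A+B-\beta_*\frac{A+1}{A-1}\le\Gamma,
\]
where the middle inequality uses $A\ge B$. \qed

\section{Proof of the multiscale bound \eqref{eq:multi}}\label{app:multi}

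Rounding to the grid of spacing $\eps$ moves each point by $O(\eps)$. Rounding at scale $r$ and then at scale $2r$ has the same law as rounding directly at scale $2r$, because the functions $g_i$ of scale $2r$ are multilinear on the cubes of scale $r$.

Start with $P^\eps$ and $Q^\eps$, and match their common part. Suppose that the unmatched parts at scale $r$ are $(P^r-Q^r)_\pm$. Round both to scale $2r$ and match their common part. What remains is $(P^{2r}-Q^{2r})_\pm$. The mass matched in this step is at most $\|P^r-Q^r\|_1$, and it has travelled a total distance $O(r)$. At $r=1$, match the remainder arbitrarily. Summing the costs gives \eqref{eq:multi}. \qed

\end{document}
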